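# Differentially Private Model Selection via Tolerance, and the Square-Root Stability of Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much additional data differential privacy requires for statistical model selection. Smith and Thakurta showed that if $n$ samples suffice without privacy, then $O(nk)$ suffice with it, where $k=\log(1/\delta)/\epsilon$. We show that the linear factor $k$ is needed only when the nonprivate procedure breaks down under very slight misspecification.

Suppose the procedure remains correct when the data distribution is within total variation distance $\eta$ of a model. We prove that
$$O\big(n\sqrt{k\log k}+k/\eta\big)$$
samples suffice for private selection. The bound does not depend on the data universe or on the number of models. Combined with the bound $O(nk)$, it is optimal in the worst case up to the factor $\sqrt{\log k}$. For constant $\eta$, the worst-case sample complexity is exactly $\Theta(n\sqrt k+k)$. We also obtain versions for pure privacy and for estimation.

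The main step is a stability theorem for subsampling. At sampling rate $q$, a vote over subsamples withstands about $1/q$ adversarial deletions in general. For a tolerant procedure it withstands nearly $1/q^2$, as long as the deleted fraction stays below a constant multiple of $\eta$.

## 1 Introduction

In model selection, one observes a sample and must decide which of several families of distributions describes it best. Hypothesis testing, feature selection and choosing the order of a mixture all have this form.

Smith and Thakurta [20] gave a general way to perform such tasks privately. Their algorithm runs a nonprivate selector on many subsamples and releases the winning model if its lead is large. It multiplies the sample size by $O(\log(1/\delta)/\epsilon)$, however many models there are. This factor cannot be improved for all problems. In the standard hard example, however, all the evidence lies in an event of probability about $1/n$. Moving that much probability mass defeats the nonprivate selector too.

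Models are seldom exactly right, so one usually wants a selector that is less fragile than this. We ask what privacy costs for such a selector.

**Our Contributions.** We determine the worst-case cost, up to a factor $\sqrt{\log k}$, at every level of tolerance to misspecification. Tolerance reduces the multiplicative overhead to its square root. We also show that every private selector has some tolerance, so a hypothesis of this kind is necessary.

**Differential privacy.** A data set is a list $\mathcal D\in U^N$. The distance between two data sets is the number of positions in which they differ.

**Definition 1** ([10]). *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(\mathcal D)\in O]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in O]+\delta$ for all events $O$ and all $\mathcal D,\mathcal D'$ at distance one.*

Our algorithms extend to the add/remove definition used in [20]: pad the input to length at least $N$, shuffle it, and keep the first $N$ entries. Unless stated otherwise,
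$$0<\epsilon\le1,\qquad 0<\delta\le 1/16,\qquad k=\log(1/\delta)/\epsilon .$$
Logarithms are natural, and $c,C$ denote positive absolute constants. All spaces are standard Borel and all maps are measurable.

### 1.1 Generic Algorithms for Tolerant Selectors

A *model selection problem* is a collection $(\mathcal M_r)_{r\in\mathcal R}$ of sets of distributions on $U$.

**Definition 2.** *A possibly randomized map $f:U^n\to\mathcal R$ is an* $\eta$-tolerant selector *if $\Pr_{S\sim Q^n}[f(S)=r]\ge2/3$ whenever $\mathrm{TV}(Q,P)\le\eta$ for some $P\in\mathcal M_r$. A* private selector with $N$ samples *is an $(\epsilon,\delta)$-differentially private algorithm that outputs $r$ with probability at least $9/10$ on $\mathcal D\sim P^N$, for all $r$ and all $P\in\mathcal M_r$.*

Tolerance concerns only i.i.d. data. It says nothing about the sensitivity of $f$, or about an adversary who inspects the sample.

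**Theorem 3 (Main theorem).**

1. *Let $0<\eta\le1$. Every problem with an $\eta$-tolerant selector on $n$ samples has a private selector with $N$ samples whenever*
$$N\ \ge\ C\min\Big\{\,n\sqrt{k\log k}+\frac k\eta,\ \ n\sqrt k+\frac{k}{\eta^2}\Big\}.\tag{1}$$
2. *Let $n\ge C$, $\eta\le1/20$ and $\delta\le\epsilon^2/16$. There is a problem with an $\eta$-tolerant selector on $n$ samples for which every private selector needs*
$$N\ \ge\ c\min\Big\{nk,\ \ n\sqrt k+\frac k\eta\Big\}.$$

Together with the upper bound $O(nk)$ of [20], this gives the worst-case sample complexity in every regime.

| Tolerance | Worst-case private sample complexity |
|---|---|
| $\eta\le 1/n$ | $\Theta(nk)$ |
| $1/n\le\eta\le\sqrt k/n$ | $k/\eta$, up to $O(\sqrt{\log k})$ |
| $\eta\ge\sqrt k/n$ | $n\sqrt k$, up to $O(\sqrt{\log k})$ |
| $\eta$ constant | $\Theta(n\sqrt k+k)$ |

When the task is to find the best-fitting model for an arbitrary distribution, tolerance is automatic. Let $L_r(P)$ be any measure of misfit with $|L_r(P)-L_r(Q)|\le\mathrm{TV}(P,Q)$. Examples are the total variation distance from $P$ to $\mathcal M_r$, and the least risk in the $r$-th class of predictors under a loss in $[0,1]$. Say that $r$ is *best by margin $\alpha$* if $L_r(P)\le L_{r'}(P)-\alpha$ for all $r'\ne r$.

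**Corollary 4.** *Suppose $n$ samples suffice to identify, with probability $2/3$, any model that is best by margin $\alpha\le1$. Then $O(n\sqrt{k\log k}+k/\alpha)$ samples suffice to identify privately any model that is best by margin $2\alpha$.*

Indeed, moving $P$ by $\alpha/2$ reduces the margin by at most $\alpha$, so Theorem 3 applies with $\eta=\alpha/2$.

### 1.2 Stability of Subsampling

Like the algorithm of [20], ours collects the votes of $f$ on subsamples of relative size $q=n/N$. One entry takes part in a $q$ fraction of the votes, which is why that analysis requires $q\lesssim1/k$. We take $q$ close to $1/\sqrt k$. At this rate any $k$ entries touch almost every subsample, so counting the affected votes gives no information. We prove that deleting any $O(k)$ entries nevertheless leaves the outcome among the remaining subsamples unchanged (Theorem 7).

**Technique: Exchanging the sample for the population.** An informal calculation explains the square root. Part of an entry's influence on the vote depends only on its value. Deleting entries according to their values amounts to changing the distribution, and tolerance covers that. The rest of the influence comes from interactions between entries. The squares of these remaining influences sum to about $q^2$, so $k$ of them contribute about $q\sqrt k$.

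The difficulty is that all influences change as entries are deleted. Our proof gradually replaces the surviving sample by fresh draws from the population, choosing at each step which fresh draws to discard. The loss in a step is a generalization error. We bound it using the fact that one subsample carries only $O(qk)$ bits of information about the deletions.

**Assumptions and limitations.** Privacy holds for every $f$ and every data set; tolerance is used only for accuracy. Our algorithm makes $e^{O(\sqrt k)}\log N$ calls to $f$ and takes $N^{O(k)}$ further time, so it is not polynomial in $k$. For algorithms that treat $f$ as a black box, any polynomial improvement on the overhead $1/\epsilon$ requires superpolynomially many calls (Proposition 11). Our lower bound is a worst case over problems, and particular problems can be easier.

### 1.3 Prior Work on Privacy and Robustness

Subsample-and-aggregate is due to Nissim, Raskhodnikova and Smith [17], and private tests of stability to Dwork and Lei [9]. The resulting overhead $1/\epsilon$ is the generic baseline for private testing [4, 5]. Better bounds are known for specific problems, including simple hypotheses [7] and identity testing [1].

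Steinke and Steinke [21], building on Linder et al. [15], use large overlapping subsamples and trade samples against calls. Their accuracy proof takes a union bound over the calls, so it needs a failure probability of roughly $e^{-kq}$. Reaching that probability by repeating a general selector brings back the factor $k$. Brown et al. [4] give efficient algorithms for monotone statistics. Our stability test examines only subsets of the input, an idea we take from Kohli and Laskowski [14] and from [15].

The reductions from robustness to privacy in [2, 13] start from estimators that resist an adversary who sees the sample. This can require polynomially more samples than tolerance does [6]. The closest result to Theorem 7 is due to Blanc and Valiant [3], who show that subsampling converts tolerance into such robustness. For deletions they need $N=O(n^4)$, which improves on $nk$ only when $k\gg n^3$. Their theorem covers more kinds of corruption than ours and preserves the corruption rate, whereas we lose a constant factor in the rate. The simpler of our two bounds refines their use of correlation rounding [18].

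The proof of the sharper bound borrows change of measure for adaptively chosen statistics [22], sampling from a convex combination [19], and antithetic multilevel differences [12]. The lower bound combines a collision argument, as in [1, 3], with the idea of placing a description of a distribution inside its samples [8].

## 2 Deletion Stability and Privacy

An *$n$-tuple* of a data set is an ordered choice of $n$ distinct positions. We write $\mathcal D\setminus T$ for $\mathcal D$ with the positions in $T$ removed.

**Definition 5.** *A map $f:U^n\to\mathcal R$ is* $\ell$-deletion stable on $\mathcal D$ with answer $r$ *if, for every $T$ with $|T|\le\ell$, it outputs $r$ with probability at least $2/3$ on a uniformly random $n$-tuple of $\mathcal D\setminus T$.*

We turn this property into a proxy for the distance to instability, in the manner of [20]. Fix an integer $t$ and a list of $n$-tuples, each of which casts the vote returned by $f$. Say that $r$ *wins without $T$* if more than half of the tuples disjoint from $T$ vote for $r$. Call a set $B\subseteq[N]$ of size at most $t$ *safe for $r$* if $r$ wins without every $T\supseteq B$ of size at most $2t$. Put
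$$d_r(\mathcal D)=\max\{t-|B| : B\text{ is safe for }r\},$$
with $d_r(\mathcal D)=0$ if no set is safe.

**Algorithm 1** $\mathcal A_{tol}$: Voting with a deletion test

*Input:* $\mathcal D\in U^N$, a map $f:U^n\to\mathcal R$, and parameters $\epsilon,\delta$.

1. Set $t=\lceil2k\rceil+1$ and $m=\lceil20e^{8tn/N}(2t\log(N+1)+5)\rceil$.
2. Run $f$, with independent coins, on $m$ independent uniformly random $n$-tuples of $\mathcal D$.
3. Compute $\hat d=\max_rd_r(\mathcal D)$ and a maximizer $\hat r$.
4. If $\hat d>0$ and $\hat d+\mathsf{Lap}(1/\epsilon)>k+1$, output $\hat r$. Otherwise output $\perp$.

**Proposition 6.**

1. *$\mathcal A_{tol}$ is $(\epsilon,\delta)$-differentially private for every $f$.*
2. *If $N\ge4\max\{n,t\}$ and $f$ is $2t$-deletion stable on $\mathcal D$ with answer $r$, then $\mathcal A_{tol}$ outputs $r$ with probability at least $0.99-\delta/2$.*

*Proof.* (1) Fix the tuples and the coins of $f$. Let $\mathcal D,\mathcal D'$ differ in position $i$. If $|B|<t$ and $B$ is safe for $r$ on $\mathcal D$, then $B\cup\{i\}$ is safe for $r$ on $\mathcal D'$. Hence every $d_r$, and also $\hat d$, has sensitivity one.

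At most one model has a positive score. Indeed, if $B$ is safe for $r$ and $B'$ is safe for $r'$, then both models win without $B\cup B'$, so $r=r'$.

If $\hat d\ge2$ on either data set, then both have $\hat d>0$ and the same $\hat r$, and the guarantee of the Laplace mechanism [10] applies. Otherwise both runs output $\perp$ with probability at least $1-\delta/2$.

(2) Fix $T$ with $|T|\le2t$. A random tuple avoids $T$ with probability $\pi\ge(1-2n/N)^{2t}\ge e^{-8tn/N}$. Let $X=0$ if the tuple meets $T$. Otherwise let $X=1$ if it votes for $r$ and $X=-1$ if not. Then
$$\mathbb E\,2^{-X/2}\le1-\pi+\pi\big(\tfrac23\,2^{-1/2}+\tfrac13\,2^{1/2}\big)\le e^{-\pi/20}.$$
So $r$ fails to win without $T$ with probability at most $e^{-\pi m/20}$. There are at most $(N+1)^{2t}$ sets $T$. Hence, with probability at least $0.99$, the empty set is safe for $r$ and $\hat d=t$. The last step then fails with probability at most $\delta/2$. □

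## 3 Stability of Subsampling for Tolerant Selectors

Let $\varphi:U^n\to[0,1]$; in our application it is the error probability of $f$. For a finite multiset $S$, let $\bar\varphi(S)$ be the average of $\varphi$ over the $n$-tuples of $S$, with $\bar\varphi(S)=1$ if $|S|<n$.

**Theorem 7 (Square-root stability).** *Let $\ell\ge3$ and $0<\eta\le1$. Suppose $\mathbb E_{Q^n}\varphi\le10^{-3}$ for every $Q$ with $\mathrm{TV}(Q,P)\le\eta$. If either*

*(a) $N\ge C(n\sqrt\ell+\ell/\eta^2)$, or*

*(b) $N\ge C(n\sqrt{\ell\log\ell}+\ell/\eta)$,*

*then*
$$\mathbb E_{\mathcal D\sim P^N}\ \max_{|T|\le\ell}\ \bar\varphi(\mathcal D\setminus T)\le\frac1{100}.$$

### 3.1 A First Bound, by Conditioning

After we condition on part of the data, a short block of the remaining entries is nearly i.i.d. This already gives the square root.

*Proof of Theorem 7(a).* Write $\mathcal D=(x_1,\dots,x_N)$, and choose $T$ uniformly among the maximizers. Let $z_i=0$ for $i\in T$, and let the other $z_i$ be independent fair bits. The sequence $Z_i=(x_i,z_i)$ is exchangeable. Its density with respect to $\Pi^N$, where $\Pi=P\times\mathrm{Bernoulli}(1/2)$, is at most $2^\ell$.

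Let $Q_j$ be the conditional law of $Z_{j+1}$ given $Z_{\le j}$, and put $e_j=\mathbb E\,\mathrm{KL}(Q_j\|\Pi)$. The chain rule gives $\sum_{j<N}e_j\le\ell$. For $i\le j$, exchangeability gives $\mathbb E[Q_j\mid Z_{\le i}]=Q_i$, and therefore
$$\mathbb E\,\mathrm{KL}(Q_j\|Q_i)=e_j-e_i.\tag{2}$$
So $e_j$ is nondecreasing, and $e_j\le2\ell/N$ for $j\le N/2$.

Put $n'=100n$. The interval $[0,N/2]$ contains at least $N/(4n')$ consecutive blocks of length $n'$. Thus some $j\le N/2-n'$ has $e_{j+n'}-e_j\le8\ell n'/N^2$. Let $Y=(Z_{j+1},\dots,Z_{j+n'})$. By (2) and the chain rule, the expected divergence of $\mathrm{Law}(Y\mid Z_{\le j})$ from $Q_j^{n'}$ is at most $8\ell n'^2/N^2$. Pinsker's inequality now gives
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(Y\mid Z_{\le j}),Q_j^{n'}\big)\le\frac{2n'\sqrt\ell}N,\qquad \mathbb E\,\mathrm{TV}(Q_j,\Pi)\le\sqrt{\ell/N}.\tag{3}$$

Let $\Phi(Y)$ be $\varphi$ applied to the first $n$ entries of $Y$ that have $z=1$, and let $\Phi(Y)=1$ if there are fewer than $n$. By exchangeability, $\mathbb E\Phi(Y)$ is unchanged if the positions of the block are chosen uniformly at random. The $n$ entries, when they exist, then form a uniform tuple of $\mathcal D\setminus T$. Hence $\mathbb E\bar\varphi(\mathcal D\setminus T)\le\mathbb E\Phi(Y)$.

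Suppose $\mathrm{TV}(Q_j,\Pi)\le\eta/4$. Then $Q_j(z=1)\ge1/4$, and under $Q_j$ the law of $x$ given $z=1$ is within $\eta$ of $P$. The mean of $\Phi$ under $Q_j^{n'}$ is then at most $10^{-3}+\Pr[\mathrm{Bin}(100n,1/4)<n]\le2\cdot10^{-3}$. By (3) and Markov's inequality,
$$\mathbb E\Phi(Y)\le2\cdot10^{-3}+\frac4\eta\sqrt{\frac\ell N}+\frac{200n\sqrt\ell}N\le\frac1{100}.\qquad\square$$

The term $\ell/\eta^2$ appears because conditioning may move the distribution by $\sqrt{\ell/N}$, although only an $\ell/N$ fraction of the data was deleted. To reach $\ell/\eta$ we use a different argument.

### 3.2 From Deleted Entries to Perturbed Distributions

For a finite measure $\xi$ on $U$, let $\mathrm{Poi}(\xi)$ be the Poisson process with intensity $\xi$. We write $\|\xi\|$ for the total mass of $|\xi|$. Let $S_q$ be the subsample of $S$ that keeps each entry independently with probability $q$.

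**Proposition 8 (Exchange inequality).** *There are absolute constants $q_0,C_0>0$ with the following property. Let $F_0$ map finite multisets to $[0,1]$, let $\mathcal D\sim\mathrm{Poi}(\mu)$, and let $0<q\le q_0$ and $a>0$. Then*
$$\mathbb E\max_{|T|\le\ell}\mathbb E\big[F_0((\mathcal D\setminus T)_{q/2})\,\big|\,\mathcal D\big]\ \le\ \sup_\xi\Big\{\mathbb EF_0(\mathrm{Poi}(\xi/2))-\frac a4\|\xi-q\mu\|\Big\}+C_0\Big(aq\ell+\frac{q\log(1/q)}a\Big),$$
*where $\xi$ ranges over finite nonnegative measures.*

On the left, an adversary sees the sample and then deletes entries. On the right, an adversary changes the population before any sample is drawn, and pays in proportion to the change. The proof is in Appendix A.

*Proof of Theorem 7(b).* If $S'$ is a random subset of $S$ whose law is invariant under permutations of $S$, then
$$\mathbb E\bar\varphi(S')\ge\bar\varphi(S).\tag{4}$$
Apply (4) to the entries of $\mathcal D\setminus T$ that lie in a random subset of $\mathcal D$ of fixed size. This shows that the expectation in Theorem 7 is nonincreasing in $N$. A Poisson variable of mean $N/2$ is at most $N$ with probability at least $1/2$. It therefore suffices to prove the bound $1/200$ for $\mathcal D\sim\mathrm{Poi}(\mu)$, where $\mu=(N/2)P$.

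Apply Proposition 8 with
$$F_0=\bar\varphi,\qquad q=400n/N,\qquad a=C_1\max\{1/(\eta n),\ q\log(1/q)\},$$
where $C_1=\max\{1,1000C_0\}$. By (4), its left side is at least the quantity we want to bound.

In the supremum, measures with $\|\xi-q\mu\|\ge4/a$ contribute at most zero. Every other $\xi$ satisfies $\|\xi/2-100nP\|\le2\eta n$. So $\xi/2$ has mass at least $98n$, and its normalization is within $\eta$ of $P$. The supremum is thus at most $2\cdot10^{-3}$.

The error term is at most
$$10^{-3}+C_0C_1\Big(\frac{400\ell}{\eta N}+\ell q^2\log(1/q)\Big).$$
If $q\le c/\sqrt{\ell\log\ell}$ with $c\le1/2$, then $\ell q^2\log(1/q)\le c^2(1+\log(1/c))$. So the error term is at most $2\cdot10^{-3}$ when the constant in (b) is large enough. □

## 4 Private Model Selection

### 4.1 Selection via Stability of Subsampling

*Proof of Theorem 3(1).* Replace $f$ by the plurality of a constant number of runs on disjoint samples. This multiplies $n$ by a constant and reduces the error to $10^{-3}$ on every distribution within $\eta$ of a model.

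Fix $P\in\mathcal M_r$, and apply Theorem 7 with $\varphi(S)=\Pr[f(S)\ne r]$ and $\ell=2t=\Theta(k)$. By Markov's inequality, $f$ is $2t$-deletion stable on $\mathcal D$ with answer $r$ with probability at least $0.97$. By Proposition 6, $\mathcal A_{tol}$ is private and fails with probability at most $0.03+0.01+\delta/2<0.1$. □

Since $tn/N=O(\sqrt k)$, the algorithm makes $e^{O(\sqrt k)}\log N$ calls to $f$. The scores are computed by enumerating $B$ and $T$.

### 4.2 Pure Privacy and Estimation

**Theorem 9.** *Let $f$ map $U^n$ to a metric space, let $\mathcal Y$ be a finite subset of that space, and let $\alpha\ge0$. Suppose $N$ satisfies (1) with $k=\log(100|\mathcal Y|)/\epsilon$. There is an $(\epsilon,0)$-differentially private algorithm with the following guarantee. Let $\theta$ be within $\alpha$ of $\mathcal Y$, and suppose that $f$ is within $\alpha$ of $\theta$ with probability at least $2/3$ under $Q^n$, for every $Q$ with $\mathrm{TV}(Q,P)\le\eta$. Then on $\mathcal D\sim P^N$ the output is within $7\alpha$ of $\theta$ with probability at least $9/10$.*

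*Proof.* Run $f$ on a constant number of disjoint samples, and return an output that is within $2\alpha$ of more than half of the outputs, if there is one. This estimator is within $3\alpha$ of $\theta$ except with probability $10^{-3}$. Collect its votes as in Algorithm 1.

For $y\in\mathcal Y$, say that $y$ wins without $T$ if more than half of the votes avoiding $T$ are within $4\alpha$ of $y$. Define $d_y$ as before; it still has sensitivity one. Output $y$ with probability proportional to $e^{\epsilon d_y/2}$. This is $(\epsilon,0)$-differentially private [16].

Apply Theorem 7 and the proof of Proposition 6(2). With probability at least $0.96$, for every $|T|\le2t$, more than half of the votes avoiding $T$ are within $3\alpha$ of $\theta$. In that case the point of $\mathcal Y$ nearest to $\theta$ has score $t$, and every point of positive score is within $7\alpha$ of $\theta$. A point of score zero is chosen with probability at most $|\mathcal Y|e^{-\epsilon t/2}\le0.01$. □

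Taking $\alpha=0$ gives purely private selection among finitely many models. In particular, every $n$-sample hypothesis test with constant tolerance has an $(\epsilon,0)$-private counterpart on $O(n/\sqrt\epsilon+1/\epsilon)$ samples.

### 4.3 Optimality

The lower bound in Theorem 3 comes from two problems. In the first, the answer is revealed by a rare *entry*, which forces $N\gtrsim k\min\{n,1/\eta\}$. In the second, it is revealed only by a rare *pair* of entries. A small change of distribution cannot remove these pairs, but a sample of size $N$ contains only about $(N/n)^2$ of them, and privacy requires about $k$.

Two further statements show that neither the tolerance hypothesis nor the large number of calls can be avoided. All proofs are in Appendix B.

**Proposition 10 (Privacy implies tolerance).** *If $\delta\le\epsilon/16$, every private selector with $N$ samples is $1/(100\epsilon N)$-tolerant.*

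This is a standard consequence of group privacy; compare [11]. For a problem with at least two models, let $n^*$ be the least $n$ that admits a $1/(100\epsilon n)$-tolerant selector on $n$ samples. Proposition 10 and Theorem 3 show that its private sample complexity $N^*$ satisfies
$$n^*\le N^*\le Cn^*\big(\sqrt{k\log k}+\log(1/\delta)\big).$$

**Proposition 11 (Number of calls).** *Let $\delta\le\epsilon/16$ and $|U|\ge N>1/\epsilon$. Consider an algorithm that accesses $f:U^n\to\{0,1\}$ only through at most $m$ calls on $n$-tuples of its input. Suppose it is $(\epsilon,\delta)$-differentially private for every $f$, and outputs $r$ with probability at least $9/10$ when $f$ is constantly $r$. Then $m\ge\frac1{10}\exp(n\lfloor1/\epsilon\rfloor/N)$.*

The argument follows [15, 21]. We include it because our accuracy requirement is weaker than theirs.

## A Proof of Proposition 8

Notation in this appendix is local. Assume $q\le1/e$, and let $T=T(\mathcal D)$ attain the maximum. Define
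$$F(S)=\mathbb EF_0(S_{1/2}),\qquad g_S(x)=F(S+x)-F(S)\in[-1,1].$$
For an entry $x$ of $S$, let $\sigma_x=\pm1$ indicate whether $S_{1/2}$ keeps it. Then $F(S)-F(S-x)=\mathbb E[\sigma_xF_0(S_{1/2})]$. The signs are orthonormal, so Bessel's inequality gives
$$\sum_{x\in S}\big(F(S)-F(S-x)\big)^2\le1\quad\text{for every }S.\tag{5}$$

### A.1 Intermediate States

Write $\mathcal D=(x_i)_i$. A *state at level* $b\in[0,q]$ consists of weights $w_i$ and a measure $\nu$, both functions of $\mathcal D$, such that
$$w_i=0\ \ (i\in T),\qquad b\le w_i\le q\ \ (i\notin T),\qquad0\le\nu\le(q-b)\mu .$$
A *draw* $S$ from the state includes each entry $i$ independently with probability $w_i$, and adds an independent sample from $\mathrm{Poi}(\nu)$. The *value* and *cost* of the state are
$$V=\mathbb E[F(S)\mid\mathcal D],\qquad M=q\ell+\sum_{i\notin T}(w_i-b)+\|(q-b)\mu-\nu\|.$$
Note that $\sum_i|w_i-b|+\|(q-b)\mu-\nu\|\le M$.

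Given $\mathcal D$, let $S_1,S_2,\dots$ be independent draws, and write $g_j=g_{S_j}(x)$. We use two expectations, both conditional on $\mathcal D$:

- $\mathbb E_x$ evaluates the $g_j$ at a fixed point $x\in U$.
- $\mathbb E_i$ evaluates them at $x=x_i$, and conditions every draw to omit entry $i$.

Under either one, the $g_j$ are i.i.d. Put
$$G_i=\mathbb E_ig_1,\quad H_i=\mathbb E_ig_1^2,\qquad G(x)=\mathbb E_xg_1,\quad H(x)=\mathbb E_xg_1^2.$$
Then $G_i=\partial V/\partial w_i$, and the derivative of $V$ when $\nu$ moves in a direction $\nu'$ is $\int G\,d\nu'$. Averaging (5) over a draw gives $\sum_iw_iH_i\le1$. Hence, for $b>0$,
$$\sum_{i\notin T}H_i\le1/b.\tag{6}$$

### A.2 Comparing the Sample with the Population

Fix a state at level $b>0$, and put $\Lambda=\log(eq/b)\,\mathbb EM$. For a fixed bounded function $\chi=\chi(g_1,\dots,g_m)$, define
$$\mathrm{Disc}(\chi)=\mathbb E\Big[\sum_i\mathbb E_i\chi-\int\mathbb E_x\chi\,d\mu(x)\Big].$$

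**Lemma 12.** *If $mb\le1/2$, $\theta>0$ and $|\theta\chi|\le1/2$, then*
$$\mathrm{Disc}(\chi)\le\theta\,\mathbb E\sum_i\mathbb E_i\chi^2+\frac{6m\Lambda}\theta.$$

*Proof.* Consider the joint law of $\mathcal D$ and $m$ draws, where each draw records both its set of entries and its Poisson part. Define a reference law by replacing every $w_i$ with $b$, and $\nu$ with $(q-b)\mu$.

For $w=0$ or $b\le w\le q$, the divergence of $\mathrm{Bernoulli}(w)$ from $\mathrm{Bernoulli}(b)$ is at most $2|w-b|\log(eq/b)$. If $\nu$ has density $v\le1$ with respect to $(q-b)\mu$, the divergence between the Poisson parts is
$$\int(v\log v-v+1)\,(q-b)\,d\mu\le\|(q-b)\mu-\nu\|.$$
So the true joint law has divergence at most $2m\Lambda$ from the reference law.

Let $R$ be the set of entries that no draw includes, and put $\kappa=(1-b)^m\ge1/2$. Under the reference law, $(x_i)_{i\in R}$ is a Poisson process of intensity $\kappa\mu$, independent of the multisets $S_1,\dots,S_m$. Write $\chi(x)=\chi(g_{S_1}(x),\dots,g_{S_m}(x))$. Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$,
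$$\mathbb E_{\rm ref}\exp\Big(\sum_{i\in R}\big(\theta\chi(x_i)-\theta^2\chi(x_i)^2\big)-\theta\kappa\!\int\!\chi\,d\mu\Big)\le\mathbb E_{\rm ref}\Big[e^{-\theta\kappa\int\chi\,d\mu}\prod_{i\in R}(1+\theta\chi(x_i))\Big]=1.$$
By the Donsker–Varadhan inequality, the mean of the exponent under the true law is at most $2m\Lambda$. With $\kappa_i=(1-w_i)^m$, this says
$$\mathbb E\Big[\sum_i\kappa_i\,\mathbb E_i(\chi-\theta\chi^2)-\kappa\int\mathbb E_x\chi\,d\mu\Big]\le\frac{2m\Lambda}\theta.$$
We have $|\kappa_i-\kappa|\le m|w_i-b|$ and $|\chi-\theta\chi^2|\le1/\theta$. Replacing each $\kappa_i$ by $\kappa$ therefore costs at most $m\Lambda/\theta$. Divide by $\kappa$ to finish. □

We need a similar comparison for a clipped version of $G$, which is not linear in the draws. Let $\psi$ be the odd function with $\psi(u)=u$ on $[0,a]$, $\psi'(u)=2-u/a$ on $[a,2a]$, and $\psi(u)=3a/2$ for $u\ge2a$. Its derivative is $(1/a)$-Lipschitz, and
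$$\min(u,a)\le\psi(u)\le\max(u,-a).\tag{7}$$
Let $A_j=(g_1+\dots+g_j)/j$. Put $\Delta_1=\psi(g_1)$. For $j=2,4,8,\dots$, put
$$\Delta_j=\psi(A_j)-\tfrac12\psi(A_j')-\tfrac12\psi(A_j''),$$
where $A_j'$ and $A_j''$ are the averages of the two halves of $g_1,\dots,g_j$. Then $|\Delta_j|\le3a$. From now on, sums over $j$ range over powers of two.

**Claim 13.** *If $g_1,g_2,\dots$ are i.i.d. with second moment $H$, then $\sum_jj\,\mathbb E\Delta_j^2\le CH$.*

*Proof.* The term $j=1$ is at most $H$. For $j\ge2$, put
$$Z_j=\frac{A_j'-A_j''}{2a}=\frac1j\sum_{u\le j/2}\zeta_u .$$
Here the $\zeta_u$ are independent copies of $\zeta=(g_1-g_2)/a$, which is symmetric and has variance $v\le2H/a^2$. Taylor's theorem gives $|\Delta_j|\le aZ_j^2/2$, so $\Delta_j^2\le9a^2\min(1,Z_j^4)$.

It remains to show that $\sum_jj\,\mathbb E\min(1,Z_j^4)\le Cv$. The terms with $j\le v$ sum to at most $2v$. For $j>v$, truncate the $\zeta_u$ at $j$ and expand the fourth moment:
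$$j\,\mathbb E\min(1,Z_j^4)\le j^2\Pr[|\zeta|>j]+j^{-2}\,\mathbb E\big[\zeta^4\mathbf 1_{|\zeta|\le j}\big]+v^2/j.$$
Summing geometric series shows that each of the three terms contributes at most $2v$ in total. □

**Lemma 14.** *Let $m$ be a power of two with $am\ge1$ and $mb\le1/2$. Then*
$$\mathbb E\Big[\sum_{i\notin T}\min(G_i,a)-\int\max(G,-a)\,d\mu\Big]\le C\,\Gamma,\qquad\text{where }\ \Gamma=a\ell+\frac1{amb}+am\log(2m)\,\Lambda .$$

*Proof.* **Step 1: the discrepancy of $\psi(A_m)$.** For i.i.d. $g_j$, the means of the $\Delta_j$ with $j\le m$ sum to the mean of $\psi(A_m)$. Apply Lemma 12 to each $\Delta_j$, using $j$ draws and $\theta=j/(6am)$, and add the results:
$$\mathrm{Disc}(\psi(A_m))\le\frac1{6am}\,\mathbb E\sum_i\sum_{j\le m}j\,\mathbb E_i\Delta_j^2+36am\log_2(2m)\,\Lambda .$$
For $i\in T$, the inner sum is at most $18a^2m$. For $i\notin T$, it is at most $CH_i$ by Claim 13. By (6), $\mathrm{Disc}(\psi(A_m))\le C\Gamma$.

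**Step 2: the bias.** Put $\rho(H)=\min\{a,H/(am)\}$. For i.i.d. $g_j$ with mean $G$ and second moment $H$, Taylor's theorem gives
$$|\mathbb E\psi(A_m)-\psi(G)|\le\min\{3a,H/(2am)\}\le3\rho(H).\tag{8}$$
On the sample, (6) gives $\sum_i\rho(H_i)\le a\ell+1/(amb)\le\Gamma$. To transfer this bound to the population, define
$$W=a\Big(1-\prod_{u=1}^m\Big(1-\frac{g_u^2}{(am)^2}\Big)\Big)\in[0,a].$$
Its mean is $a(1-(1-s/m)^m)$ with $s=H/(a^2m)$, and so lies between $\rho(H)/2$ and $\rho(H)$. Apply Lemma 12 with $\chi=-W$ and $\theta=1/(2a)$, and use $W^2\le aW$:
$$\tfrac12\,\mathbb E\int\rho(H)\,d\mu\le\tfrac32\,\mathbb E\sum_i\rho(H_i)+12am\Lambda\le C\Gamma .$$

**Step 3: conclusion.** By (7) and (8), the expectation in the lemma is at most
$$\tfrac32a\ell+\mathrm{Disc}(\psi(A_m))+3\,\mathbb E\sum_i\rho(H_i)+3\,\mathbb E\int\rho(H)\,d\mu\le C\Gamma.\qquad\square$$

### A.3 The Exchange

Put $m_0=c_0/(q\log(1/q))$, where $c_0\le1/4$ is an absolute constant chosen below. Take $q_0$ small enough that $m_0\ge1$, and take $C_0\ge1/c_0$. If $am_0<1$, the error term in Proposition 8 exceeds one and there is nothing to prove. So assume $am_0\ge1$, which implies $a\ge4q$.

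Start at level $q$, with $w_i=q$ for $i\notin T$ and $\nu=0$. This state has cost $q\ell$, and its expected value $\mathbb EV_{\rm start}$ is the left side of Proposition 8. Fix $h=q/J$ for a large integer $J$. Pass from level $b$ to level $b-h$ by making two changes simultaneously:

- For each $i\notin T$ with $G_i\le a$, decrease $w_i$ by $h$.
- Add the measure $h\,\mathbf 1_{\{G\ge-a\}}\,\mu$ to $\nu$.

The result is a state at level $b-h$. The cost increases by
$$h\,\#\{i\notin T:G_i>a\}+h\,\mu\{G<-a\}.$$
Second differences of $F$ are bounded by $2$ in absolute value. A Taylor expansion therefore shows that $V-aM$ decreases by at most
$$h\Big[\sum_{i\notin T}\min(G_i,a)-\int\max(G,-a)\,d\mu\Big]+h^2\big(|\mathcal D|+\|\mu\|\big)^2.\tag{9}$$
The expected sum of the last term over all steps tends to zero as $J\to\infty$.

At level $b=qu$, where $0<u\le1$, let $m$ be the power of two in $[m_0/\sqrt u,\,2m_0/\sqrt u)$. Then $am\ge1$ and $mb\le2m_0q\le1/2$, so Lemma 14 applies. The cost never decreases, so it is always at most the final cost $M_{\rm end}$. The bracket in (9) thus has expectation at most
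$$C\Big(a\ell+\frac1{am_0q\sqrt u}+\frac{am_0}{\sqrt u}\,\log\frac{4m_0}{\sqrt u}\,\log\frac eu\ \mathbb EM_{\rm end}\Big).$$
This expression is decreasing in $u$ and integrable on $(0,1]$. Multiply it by $h$, sum over the steps, and bound the sum by the integral. The result is at most
$$C'\Big(aq\ell+\frac1{am_0}+a\,m_0q\log(4m_0)\,\mathbb EM_{\rm end}\Big),$$
where $C'$ does not depend on $c_0$. Since $4m_0\le1/q$, we have $m_0q\log(4m_0)\le c_0$. Choose $c_0$ so that $C'c_0\le1/2$. Then
$$\mathbb EV_{\rm start}\le\mathbb E\Big[V_{\rm end}-\frac a2M_{\rm end}\Big]+(C'+1)\Big(aq\ell+\frac1{am_0}\Big)+o(1).\tag{10}$$

In the final state, at level zero, put $\xi=\nu+\sum_iw_i\delta_{x_i}$. Then $\|\xi-q\mu\|\le M_{\rm end}$. Replacing each $\mathrm{Bernoulli}(w_i)$ inclusion by a Poisson number of copies with mean $w_i$ changes the law of a draw by at most
$$\sum_iw_i^2\le qM_{\rm end}\le\frac a4M_{\rm end}$$
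in total variation. Also $\mathbb EF(\mathrm{Poi}(\xi))=\mathbb EF_0(\mathrm{Poi}(\xi/2))$. So, for every $\mathcal D$,
$$V_{\rm end}-\frac a2M_{\rm end}\le\mathbb EF_0(\mathrm{Poi}(\xi/2))-\frac a4\|\xi-q\mu\|.$$
Bound the right side by the supremum over $\xi$, substitute into (10), and let $J\to\infty$. □

## B Proofs of the Lower Bounds

We use group privacy in the following form. If $\mathcal A$ is $(\epsilon,\delta)$-differentially private and $\mathcal D,\mathcal D'$ are at distance at most $j$, then
$$\Pr[\mathcal A(\mathcal D)\in O]\le e^{j\epsilon}\big(\Pr[\mathcal A(\mathcal D')\in O]+\delta/\epsilon\big).\tag{11}$$

### B.1 Proof of Theorem 3(2)

**Lemma 15.** *Let $\delta\le\epsilon^2/16$. Let $r$ be uniform on at least $\epsilon/\delta$ models, let $P$ be a random member of $\mathcal M_r$, and let $\mathcal D\sim P^N$. Suppose some random data set $\mathcal D^\circ$ is independent of $r$ and has expected distance at most $\lambda$ from $\mathcal D$. If a private selector with $N$ samples exists, then $\lambda\ge k/12$.*

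*Proof.* On $\mathcal D^\circ$, the selector outputs $r$ with probability at most $\delta/\epsilon$. The distance exceeds $6\lambda$ with probability at most $1/6$. By (11), $9/10\le1/6+2e^{6\lambda\epsilon}\delta/\epsilon$. Hence $e^{6\lambda\epsilon}\ge\epsilon/(4\delta)\ge\delta^{-1/2}$. □

**A rare entry.** Let $\gamma=10\eta+5/n\le1$. For $r=1,\dots,\lceil\epsilon/\delta\rceil$, let $\mathcal M_r$ consist of the distribution with mass $\gamma$ on $r$ and mass $1-\gamma$ on $0$. The selector outputs the first nonzero entry.

A distribution within $\eta$ of this model gives mass at least $9\eta+5/n$ to $r$, and at most $\eta$ to the other nonzero values. The selector thus succeeds with probability at least $0.9(1-e^{-5})>2/3$. Apply Lemma 15 with the all-zero data set and $\lambda=\gamma N$. This gives
$$N\ge\frac k{180}\min\{n,1/\eta\}.\tag{12}$$

**A rare pair.** Put $K=\lceil n^2/10^4\rceil$ and $N_0=\lceil\sqrt{Kk}\rceil$. Let $\mathbb F$ be a finite field of size at least $\max\{10N_0,\epsilon/\delta\}$. For polynomials $p,p_1,\dots,p_K$ over $\mathbb F$ of degree at most $N_0$, consider the distribution of
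$$\big(j,\ \sigma,\ p_j+\sigma p,\ u,\ p(u)\big),$$
where $j\in[K]$, $\sigma\in\{0,1\}$ and $u\in\mathbb F$ are independent and uniform. We call the third component the *share*. For $r\in\mathbb F$, let $\mathcal M_r$ consist of those distributions in which the coefficient of $p$ in degree $N_0$ equals $r$.

*A tolerant selector.* In the first half of the sample, find all pairs of entries with equal $j$ and opposite $\sigma$. For each pair, subtract the share with $\sigma=0$ from the share with $\sigma=1$. This gives at most $n^2$ candidate polynomials. Choose a candidate that agrees with more than half of the evaluations in the second half of the sample, and output its coefficient in degree $N_0$.

Let $Q$ be within $\eta\le1/20$ of one of the distributions above. The *cell* $(j,\sigma)$ is the event that an entry has these labels and the correct share. Before the perturbation each cell has mass $1/(2K)$, so at most $4K\eta$ cells have $Q$-mass below $1/(4K)$. Thus at least $K/2$ indices $j$ have both cells of mass at least $1/(4K)$.

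In a sample of Poisson size with mean $n/4$, the cells are hit independently. For large $n$, the probability that no index has both of its cells hit is at most
$$\exp\Big(-\frac K2\Big(\frac n{32K}\Big)^2\Big)\le e^{-4}.$$
Such a sample fits inside the first half with probability $1-o(1)$. So $p$ is a candidate with probability at least $1-e^{-4}-o(1)$.

Under $Q$, the polynomial $p$ agrees with an evaluation with probability at least $0.95$. Any other candidate agrees with probability at most $N_0/|\mathbb F|+\eta\le0.15$. By Hoeffding's inequality and a union bound, the second half classifies all candidates correctly with probability $1-o(1)$. The selector is therefore $\eta$-tolerant once $n$ exceeds an absolute constant.

*The cost of privacy.* Suppose a private selector uses $N\le N_0$ samples. Choose all the polynomials independently and uniformly. Form $\mathcal D^\circ$ by replacing with a fixed element every entry whose index $j$ has already appeared. The expected number of replacements is at most $N^2/(2K)$.

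Given $p$ and all the triples $(j,\sigma,u)$, the remaining shares are independent and uniform. Given $r$, the values of $p$ at any $N_0$ distinct points are also independent and uniform. So $\mathcal D^\circ$ is independent of $r$, and Lemma 15 gives
$$N\ge\sqrt{Kk/6}\ge n\sqrt k/250.\tag{13}$$
This bound also holds when $N>N_0$.

Taking whichever problem gives the larger of (12) and (13) proves the theorem. □

### B.2 Proofs of Propositions 10 and 11

*Proof of Proposition 10.* Let $P\in\mathcal M_r$ and $\mathrm{TV}(Q,P)\le1/(100\epsilon N)$. Couple samples from $P^N$ and $Q^N$ at expected distance at most $1/(100\epsilon)$. The distance exceeds $1/(5\epsilon)$ with probability at most $1/20$. By (11), the error under $Q^N$ is at most $1/20+e^{1/5}(1/10+1/16)<1/3$. □

*Proof of Proposition 11.* Let $\mathcal D$ have distinct entries, and let $T$ be a uniformly random set of $\ell=\lfloor1/\epsilon\rfloor$ positions. Let $f_T$ equal $0$ on tuples that contain a value $x_i$ with $i\in T$, and $1$ otherwise. Form $\mathcal D'$ by overwriting the positions in $T$ with an entry from outside $T$.

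On $\mathcal D'$ every call returns $1$, so the algorithm outputs $1$ with probability at least $0.9$. On $\mathcal D$, compare the run that uses $f_T$ with the run that uses the constant function $0$. Each call in the latter run avoids $T$ with probability at most $e^{-n\ell/N}$. If $m<e^{n\ell/N}/10$, the two runs agree with probability at least $0.9$, so the run using $f_T$ outputs $1$ with probability at most $0.2$. Averaging (11) over $T$ gives $0.9\le e\,(0.2+1/16)$, which is false. □
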